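\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax Exponents for the Sensitivity of an Additive\\ Phenotyping Score with Monotone Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang and Hong (2024) form a phenotyping score by adding the marginal log-odds of several surrogates from electronic health records. For twice differentiable risk curves, they report the rate $N^{-2/5}$ for its sensitivity and specificity at a cutoff. We determine the best possible exponent. We assume positive Lipschitz class densities on a cube, marginals of H\"older smoothness $s\in(1,2]$, a calibrated marker of disease, and $d\ge1$ surrogates whose log-odds have slopes bounded away from zero. The surrogates may be dependent given disease status. The minimax risk at a fixed cutoff is $N^{-r+o(1)}$, where
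\[
r=\min\Big\{\frac12,\ \frac{s\gamma}{2s+1},\ \frac{d\gamma}{2ds+1}\Big\},\qquad \gamma=1+d(s-1).
\]
At $s=2$, therefore, $N^{-2/5}$ cannot be improved when $d=1$ and improves to $N^{-1/2}$ when $d\ge2$. The smoothness threshold for root-$N$ estimation is $5/4$ for $d=2$ and $\{1+\sqrt{1+2/d}\}/2$ for $d\ge3$. The upper bounds use no true labels. The lower bounds hold even if every subject is labeled and the surrogates are conditionally independent.
\end{abstract}

\noindent{\bf Keywords}: Additive score; Bias correction; Level set; Minimax lower bound; Moment matching; Phenotype validation.

\section{Introduction}

\subsection{Background}

Studies based on electronic health records (EHR) often declare a patient a case when a phenotyping score exceeds a cutoff. To interpret such a study, one needs the sensitivity and specificity at that cutoff. The TUBE method of Liu, Wang and Hong (2024) estimates them without true disease labels, using linked genetic markers. It fits a nonparametric risk curve for each surrogate, adds the log-odds, and estimates the distribution of the sum among cases and among controls.

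Their Theorem 3 states the rate $(J_N/N)^{1/2}$ for these distributions, with a sieve of dimension $J_N\gg N^{1/4}$. They observe that retuning the sieve gives $N^{-2/5}$, the rate for the twice differentiable curves themselves. A probability averages over errors in the curves, so it may be easier to estimate. It also involves a discontinuous function of the curves, so this averaging has limits. We determine how much improvement is possible.

\subsection{Problem setup}

Let $Y\in\{0,1\}$ be disease status and let $X\in[0,1]^p$ contain the surrogates, with $p$ fixed. Define $f_y$ by $\Pr(Y=y,X\in dx)=f_y(x)\,dx$, and put $\mu_y=\int f_y$. Let $\theta_j=(\theta_{j0},\theta_{j1})$ be the pair of $j$th marginals of $(f_0,f_1)$. With $\lambda(z_0,z_1)=\log(z_1/z_0)$, the score is
\[
\bar\alpha(x)=\sum_{j=1}^p\alpha_j(x_j),\qquad
\alpha_j(x_j)=\lambda\{\theta_j(x_j)\}=\logit\Pr(Y=1\mid X_j=x_j).
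\]
Our target is the one in Theorem 3 of Liu et al.:
\[
S_y(c)=\Pr\{\bar\alpha(X)>c\mid Y=y\}.
\]
Thus $S_1(c)$ is the sensitivity and $1-S_0(c)$ is the specificity. We do not assume that the joint log-odds are additive.

We observe $N$ independent copies of $(X,V)$, where $V$ is bounded and
\begin{equation}\label{cal}
\E(V\mid X)=\Pr(Y=1\mid X).
\end{equation}
We call $V$ a calibrated marker. For example, let $G$ be a bounded genetic marker that is independent of $X$ given $Y$, as in Liu et al. If its means $\nu_y=\E(G\mid Y=y)$ are known and distinct, then $V=(G-\nu_0)/(\nu_1-\nu_0)$ satisfies \eqref{cal}. So does $V=Y$.

\begin{remark}
Some identifying information is needed. Independence of $X$ and $G$ given $Y$ generally leaves two free parameters (Henry, Kitamura and Salani\'e, 2014). Liu et al.\ impose identification through a curvature assumption on their objective. We use the explicit condition \eqref{cal}. Corollary~\ref{c:free} allows unknown $\nu_y$ when two monotone surrogates are conditionally independent.
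\end{remark}

\subsection{Related literature and our contribution}

The closest minimax result that we know is due to Chen and Gao (2026). They obtain the rate $N^{-s/(2s+1)}$, under regularity conditions, for the integral over an upper contour set of an unstructured $s$-smooth function. Chernozhukov, Fern\'andez-Val and Luo (2018) develop a delta method for such functionals. Zheng, Li and Yu (2026) study ROC estimation for a semiparametric combination of diagnostic tests. These results do not determine the rate for an additive nonparametric score. It is known that convolution can produce root-$N$ rates for sums of known transformations of the data (Frees, 1994; Schick and Wefelmeyer, 2004). Here the transformations are unknown, and this is what creates the thresholds.

We find the minimax exponent for every $s\in(1,2]$ and every number $d\ge1$ of components with slopes bounded away from zero. It is strictly larger than $s/(2s+1)$ whenever $d\ge2$. It is not changed by further, nonmonotone surrogates, or by dependence through a Lipschitz joint density.

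Several tools are borrowed. Taylor correction on independent folds follows Koltchinskii and Li (2023) and is related to higher-order influence functions (Robins et al., 2008). The threshold $5/4$ comes from the random-sign method for quadratic functionals (Bickel and Ritov, 1988; Birg\'e and Massart, 1995). Priors with matching moments were used for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Two ingredients are specific to this problem. The first is a resonant example in which moment matching works although every component may have nonzero slope. The second is a two-bandwidth correction that attains the resulting exponent.

\section{Three-stage validation method}\label{s:method}

\subsection{Overview of the estimation strategy}

Suppose that the first $d$ components have slopes bounded away from zero. Put
\[
\gamma=1+d(s-1),\qquad a_1=\frac{s}{2s+1},\qquad a_2=\frac{d}{2ds+1},\qquad
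r=\min\{1/2,\gamma a_1,\gamma a_2\}.
\]
We split the indicator in $S_y(c)$ into dyadic frequencies $\omega$. For $d\ge2$, frequency $\omega$ contributes $O(\omega^{-\gamma})$ in the relevant range of $s$, because each monotone component supplies a factor $\omega^{1-s}$.

Two obstacles limit the usable frequencies. Beyond $N^{a_1}$, the error in a fitted curve exceeds one wavelength. Beyond $N^{a_2}$, the product of the $d$ sampling errors exceeds the signal.

For $d\ge2$, first replace $s$ by $\min\{s,1+1/(2d)\}$, which leaves $r$ unchanged. Choose $a$ with $0<a<a_1$ and $a\le a_2$. Let $\Omega$ be the largest power of two not exceeding $N^a$, and fix an integer $M>3a/(a_1-a)$. Divide the sample into $pM+2$ nearly equal folds: a pilot fold, an evaluation fold, and folds indexed by $j\le p$ and $m\le M$.

\subsection{Stage I: pilot risk curves}

Let $w(x,v)=1+12(x-\frac12)(v-\frac12)$. For $0<h\le1$, define a kernel $K_h$ on $[0,1]^2$ by
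\[
u^h(x)=\int K_h(x,z)u(z)\,dz=\int_0^1u\{x+h(v-x)\}\,w(x,v)\,dv.
\]
Write $V^{(1)}=V$ and $V^{(0)}=1-V$. The average of $K_h(x,X_j)(V^{(0)},V^{(1)})$ over a fold is an unbiased estimate of $\theta_j^h(x)$.

Compute this estimate on the pilot fold with $h=(\log N/N)^{1/(2s+1)}$. Take a finite $1/N$-net, in the supremum norm, inside the set of pairs $\theta_j$ allowed by Assumption~\ref{a:1} below. Let $\wt\theta_j$ be the element closest to the estimate in maximum distance on $\{0,1/N,\ldots,1\}$.

\subsection{Stage II: correction at each frequency}

For $\omega=1,2,4,\ldots,\Omega$, use the bandwidths
\[
h=\omega^2/N,\qquad b=\omega/\Omega^2\ \text{ for }j\le d,\qquad b=h\ \text{ for }j>d.
\]
Let $\wh\theta_{jm}^h$ and $\wh\theta_{jm}^b$ be the kernel estimates from fold $(j,m)$. Suppressing $j$ and $\omega$, set
\[
e_m=\wh\theta_{jm}^h-\wt\theta_j,\qquad e_m^+=e_m+m(\wh\theta_{jm}^b-\wh\theta_{jm}^h).
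\]
For smooth $\psi:\mathbb R\to\mathbb R$, estimate the function $T_j\psi=\psi\circ\alpha_j$ by
\begin{equation}\label{That}
\wh T_j\psi=(\psi\circ\lambda)(\wt\theta_j)+\sum_{m=1}^M\frac1{m!}
D^m(\psi\circ\lambda)(\wt\theta_j)[e_1,\ldots,e_{m-1},e_m^+].
\end{equation}
The correction has high order at bandwidth $h$ and is only linear at bandwidth $b$.

\subsection{Stage III: sensitivity and specificity}

Fix a real Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Let $\Theta$ be its integral from $-\infty$. Put $H_1=\Theta$ and $H_\omega(t)=\Theta(t)-\Theta(t/2)$ for $\omega\ge2$. Define
\[
\Phi_\omega(t_1,\ldots,t_p)=H_\omega\Big\{\omega\Big(\sum_jt_j-c\Big)\Big\},\qquad
\wh\Gamma_\omega=(\wh T_1\otimes\cdots\otimes\wh T_p)\Phi_\omega,
\]
where $\wh T_j$ acts on the variable $t_j$.

On the evaluation fold, let $\wh U$ be the average of $V^{(y)}\sum_{\omega\le\Omega}\wh\Gamma_\omega(X)$, and let $\wh\mu_y$ be the average of $V^{(y)}$. The estimator $\wh S_y(c)$ is $\wh U/\max(\wh\mu_y,1/B)$, truncated to $[0,1]$, with $B$ as in Assumption~\ref{a:1}.

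For $d=1$ no correction is needed. Compute the kernel estimates on half of the sample with $h=N^{-1/(2s+1)}$, truncate them to $[1/B,B]$, and form the plug-in score $\wh\alpha$. Evaluate on the other half, with $I\{\wh\alpha(X)>c\}$ in place of $\sum_\omega\wh\Gamma_\omega(X)$.

\section{Asymptotic analysis}

For $1<s\le2$, let
\[
\|u\|_{C^s}=\|u\|_\infty+\|u'\|_\infty+\sup_{x\ne z}\frac{|u'(x)-u'(z)|}{|x-z|^{s-1}}.
\]
Fix $1\le d\le p$ and $B\ge1$.

\begin{assumption}\label{a:1}
The functions $f_0,f_1$ take values in $[1/B,B]$ and are $B$-Lipschitz. Their marginals satisfy $\|\theta_{jy}\|_{C^s}\le B$. For $j\le d$, $|\alpha_j'|\ge1/B$ on $[0,1]$.
\end{assumption}

\begin{assumption}\label{a:2}
The marker $V$ satisfies \eqref{cal} and $|V|\le B$.
\end{assumption}

\begin{remark}
The slope condition describes a continuous surrogate, such as a laboratory value, with which risk rises or falls steadily. It is not assumed by Liu et al. The other $p-d$ surrogates may be nonmonotone or uninformative.
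\end{remark}

We first state what the estimator achieves.

\begin{theorem}\label{t:up}
Under Assumptions~\ref{a:1} and~\ref{a:2}, for every $\epsilon>0$ the estimator of Section~\ref{s:method} can be tuned so that
\[
\max_{y=0,1}\ \sup_{c\in\mathbb R}\ \E|\wh S_y(c)-S_y(c)|\le CN^{-r+\epsilon},
\]
where $C$ depends only on $(p,s,B,\epsilon)$. If $r<\gamma a_1$, the bound also holds with $\epsilon=0$.
\end{theorem}

Fix $c$ and $y$. Let $R_N=\inf_{\wh S}\sup\E|\wh S-S_y(c)|$, where the supremum is over all laws satisfying the two assumptions. The next theorem shows that no estimator has a better exponent.

\begin{theorem}\label{t:low}
There is $B_0=B_0(p,s,c)$ such that, for $B\ge B_0$ and all large $N$,
\[
R_N\ge C^{-1}\big\{N^{-1/2}+N^{-\gamma a_2}+(N^{a_1}\log N)^{-\gamma}\big\},
\]
with $C$ independent of $N$. The bound holds in the submodel where $V=Y$ and $X_1,\ldots,X_p$ are independent given $Y$.
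\end{theorem}

Genetic markers or chart labels drawn from a fixed conditional law given $(X,Y)$ are a randomization of $(X,Y)$. The lower bound therefore also applies to methods that use them.

For the third term, we give the $d$ monotone curves small ripples of a common frequency $\omega$. On short intervals we then shift one curve by a random multiple of $\pi/\omega$. Even multiples keep its ripple in phase with the others, and odd multiples reverse it. Sensitivity differs between the two cases by order $\omega^{-\gamma}$. The data cannot tell them apart, because the two laws of the shifts share about $\log N$ moments.

\begin{corollary}\label{c:thr}
For $B\ge B_0$, $R_N=N^{-r+o(1)}$. In detail:
\[
\begin{array}{c|l|l}
d&\text{smoothness}&\text{order of }R_N\\ \hline
1&1<s\le2&N^{-s/(2s+1)}\\[2pt]
2&1<s\le(3+\sqrt{41})/8&N^{-s(2s-1)/(2s+1)+o(1)}\\
2&(3+\sqrt{41})/8<s<5/4&N^{-(4s-2)/(4s+1)}\\
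2&5/4\le s\le2&N^{-1/2}\\[2pt]
\ge3&1<s\le s_d&N^{-s\{1+d(s-1)\}/(2s+1)+o(1)}\\
\ge3&s_d<s\le2&N^{-1/2}
\end{array}
\]
Here $s_d=\{1+\sqrt{1+2/d}\}/2$. Root-$N$ estimation is impossible for $d=1$, for $d=2$ with $s<5/4$, and for $d\ge3$ with $s<s_d$.
\end{corollary}

Liu et al.\ work with $s=2$. At that smoothness, $N^{-2/5}$ is optimal if only one surrogate is known to be monotone in the above sense. A second such surrogate gives $N^{-1/2}$.

Finally, calibration can be learned from the data under part of their working independence model.

\begin{corollary}\label{c:free}
Let Assumption~\ref{a:1} hold with $d\ge2$. Suppose that $X_1\perp X_2\mid Y$, $X\perp G\mid Y$, $|G|\le B$ and $\nu_1-\nu_0\ge1/B$. Then the rates of Theorem~\ref{t:up} are attained from $N$ copies of $(X,G)$, with $\nu_0,\nu_1$ unknown.
\end{corollary}

\section{Discussion}

With two or more monotone components, an additive score can be validated more accurately than its curves can be estimated. The gain requires smoothness beyond one derivative: for each fixed $d$, the exponent tends to $1/3$ as $s\downarrow1$. Given a calibrated marker, true labels cannot improve the exponent.

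Some questions remain. We have not identified the subpolynomial factor when $r=\gamma a_1$, and in particular we do not decide exact root-$N$ estimability at $s=s_d$ for $d\ge3$. The estimator uses $s$, $B$ and the identity of the monotone surrogates. It is designed to establish the rate, and its many folds may be costly in practice. Our lower bounds concern a fixed cutoff for the population score. They do not apply to the AUC, or to the performance of a fitted score that is treated as fixed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

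Chen, X. and Gao, W.~Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chernozhukov, V., Fern\'andez-Val, I. and Luo, Y. (2018). The sorted effects method: discovering heterogeneous effects beyond their averages. \emph{Econometrica} 86, 1911--1938.

Frees, E.~W. (1994). Estimating densities of functions of observations. \emph{J. Amer. Statist. Assoc.} 89, 517--525.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 201--224.

Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.} 5, 123--144.

H\"ormander, L. (1976). The boundary problems of physical geodesy. \emph{Arch. Rational Mech. Anal.} 62, 1--52.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

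Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Liu, M., Wang, X. and Hong, C. (2024). A semiparametric approach for robust and efficient learning with biobank data. arXiv:2404.01191.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Schick, A. and Wefelmeyer, W. (2004). Root $n$ consistent density estimators for sums of independent random variables. \emph{J. Nonparametr. Stat.} 16, 925--935.

Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zheng, F., Li, P. and Yu, T. (2026). Maximum smoothed likelihood method for the combination of multiple diagnostic tests, with application to the ROC estimation. arXiv:2601.03675.
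\par}

\appendix
\section*{Appendix}

Throughout, $N$ is large. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$, on $\omega$, or on the law within the model.

\section{Proof of Theorem~\ref{t:up}}

\subsection{Preliminaries and the case $d=1$}

We use two standard inequalities on $[0,1]$ (H\"ormander, 1976, Appendix A):
\begin{equation}\label{holder}
\|uv\|_{C^s}\lesssim\|u\|_\infty\|v\|_{C^s}+\|u\|_{C^s}\|v\|_\infty,\qquad
\|u'\|_\infty\lesssim\|u\|_\infty^{1-1/s}\|u\|_{C^s}^{1/s}.
\end{equation}
The kernel satisfies $\int w\,dv=1$ and $\int(v-x)w\,dv=0$. Integration by parts gives
\[
(u^h)'(x)=\int_0^1u'\{x+h(v-x)\}\{(1-h)w(x,v)+6hv(1-v)\}\,dv.
\]
Consequently,
\begin{equation}\label{approx}
\|\theta_j^h-\theta_j\|_\infty\lesssim h^s,\qquad \|\theta_j^h\|_{C^s}\lesssim1.
\end{equation}
Also $|K_h(x,z)|\le4h^{-1}I(|x-z|\le h)$, so $K_h$ has norm at most $8$ on $L^2$. Each coordinate of a kernel estimate therefore satisfies
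\begin{equation}\label{kvar}
\Var\wh\theta^h(x)\lesssim\frac1{Nh},\qquad \Var\int g\,\wh\theta^h\lesssim\frac{\|g\|_2^2}{N}\quad(g\in L^2).
\end{equation}

Since $\mu_y\ge1/B$ and $\E|\wh\mu_y-\mu_y|\lesssim N^{-1/2}$, it suffices to bound $\E|\wh U-\mu_yS_y(c)|$. By \eqref{cal}, $\E\{V^{(y)}g(X)\}=\int gf_y$ for every bounded $g$. The slope condition implies that $\bar\alpha(X)$ has a bounded density.

Let $d=1$. By \eqref{approx} and \eqref{kvar}, $\E\{\wh\alpha(x)-\bar\alpha(x)\}^2\lesssim N^{-2a_1}$ uniformly in $x$. Markov's inequality gives
\[
\E\int|I(\wh\alpha>c)-I(\bar\alpha>c)|f_y
\lesssim\int_{\mathbb R}\min\{1,N^{-2a_1}t^{-2}\}\,dt\lesssim N^{-a_1}.
\]
The evaluation fold adds $O(N^{-1/2})$. As $r=a_1$, this proves the case $d=1$.

Now let $d\ge2$. Both $\gamma a_1$ and $\gamma a_2$ increase with $s$. At $s=1+1/(2d)$ we have $\gamma=3/2$, $a_1=(2d+1)/(6d+2)>1/3$ and $a_2\ge1/3$, so $r=1/2<\gamma a_1$. The H\"older classes are nested, so we may assume
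\begin{equation}\label{range}
d(s-1)\le\tfrac12,\qquad\text{and hence}\qquad a<a_1\le\frac{d}{3d-1}.
\end{equation}
We will prove the risk bound $N^{-1/2}+N^{-\gamma a}$. The theorem follows by taking $a=r/\gamma$ if $r<\gamma a_1$. Otherwise $a_1\le a_2$, and we take $a$ sufficiently close to $a_1$.

Put $\delta_N=(\log N/N)^{a_1}$. Bernstein's inequality on the grid and the Lipschitz bounds give $\max_j\|\wt\theta_j-\theta_j\|_\infty\lesssim\delta_N$ with probability $1-O(1/N)$. The loss is at most one, so we may condition on a pilot fold in this event. We do so from now on, and write $\wt\alpha_j=\lambda\circ\wt\theta_j$.

\subsection{An oscillatory integral bound}

Fix $\omega$. A \emph{term} in coordinate $j$ is a map
\[
\psi\longmapsto A(x)\,\omega^{-l}\psi^{(l)}\{\phi(x)\},\qquad 0\le l\le M+1.
\]
We call $A$ its amplitude and $\phi$ its phase. We require $\|\phi\|_{C^s}\lesssim1$, and also $|\phi'|\ge1/(2B)$ if $j\le d$. The \emph{size} of the term is
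\[
[A]=\begin{cases}
\min\{\|A\|_\infty+\omega^{-1}\|A\|_{C^s},\ \omega^{s-1}\|A\|_\infty\},&j\le d,\\
\|A\|_\infty,&j>d.
\end{cases}
\]
Always $[A]\ge\|A\|_\infty$. An operator has size at most $\sigma$ if it is a sum or integral of terms with total size at most $\sigma$. For instance, $T_j$ has size at most $2$.

A tensor product of terms sends $\Phi_\omega$ to $\prod_jA_j(x_j)\,H\{\omega(\sum_j\phi_j(x_j)-c)\}$, where $H$ is a derivative of $H_\omega$ of bounded order. The next lemma bounds partial integrals of such functions.

\begin{lemma}\label{l:osc}
Let $\omega\ge2$, and let $\mathcal I\subset\{1,\ldots,p\}$ contain exactly $k$ of the first $d$ coordinates. Given a term for each $j\in\mathcal I$, there is a function $\mathcal E$ on $\mathbb R$ such that, for all $t$ and $x_{\mathcal I^c}$,
\[
\Big|\int H\Big\{\omega\Big(\sum_{j\in\mathcal I}\phi_j(x_j)-t\Big)\Big\}\prod_{j\in\mathcal I}A_j(x_j)\,f_y(x)\,dx_{\mathcal I}\Big|
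\le\mathcal E(t)\prod_{j\in\mathcal I}[A_j].
\]
It satisfies $\|\mathcal E\|_2\lesssim\omega^{-1/2}$ if $k=0$, $\|\mathcal E\|_2\lesssim\omega^{-s}$ if $k=1$, and $\|\mathcal E\|_\infty\lesssim\omega^{-1-k(s-1)}$ if $k\ge2$.
\end{lemma}

\begin{proof}
A coordinate $j>d$ translates $t$ and contributes a factor of at most $\|A_j\|_\infty$. By Minkowski's inequality we may assume $\mathcal I=\{1,\ldots,k\}$. The function $H$ is Schwartz, which settles $k=0$.

For $k\ge1$, change variables to $t_j=\phi_j(x_j)$, with inverse $F_j$. Put $P_j=(A_j\circ F_j)|F_j'|$ on the range of $\phi_j$, and $P_j=0$ elsewhere. Extend $F_j$ continuously by constants outside that range. Then $f^*=f_y(F_1(t_1),\ldots,F_k(t_k),x_{\mathcal I^c})$ is bounded and Lipschitz on $\mathbb R^k$, uniformly in $x_{\mathcal I^c}$.

Let $\Delta u(t)=u(t+1/\omega)-2u(t)+u(t-1/\omega)$. We claim that
\begin{equation}\label{diff}
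\|\Delta P_j\|_1+\|\Delta P_j\|_2\lesssim\omega^{1-s}[A_j].
\end{equation}
The supports have bounded length, so it suffices to treat the $L^2$ norm. The bound $O(\|A_j\|_\infty)$ is immediate, and it corresponds to the second expression in $[A_j]$. For the first, use
\[
\Delta(uv)(t)=v(t)\Delta u(t)+\sum_\pm u(t\pm1/\omega)\{v(t\pm1/\omega)-v(t)\}
\]
with $u=A_j\circ F_j$ and $v=|F_j'|$. At distance more than $1/\omega$ from the endpoints of the range, this gives
\[
|\Delta P_j|\lesssim\omega^{-s}\|A_j\|_{C^s}+\omega^{1-s}\|A_j\|_\infty.
\]
The remaining set contributes $O(\omega^{-1/2}\|A_j\|_\infty)$ in $L^2$. Since $s\le3/2$, \eqref{diff} follows.

The Fourier transform of $H$ is supported in $1/2\le|v|\le2$. Dividing it by $(2\cos v-2)^k$ defines a Schwartz function $H^*$ with
\[
H\{\omega(\textstyle\sum_jt_j-t)\}=\Delta_{t_1}\cdots\Delta_{t_k}H^*\{\omega(\textstyle\sum_jt_j-t)\}.
\]
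Move these differences onto $f^*\prod_jP_j$. Replacing each shifted value of $f^*$ by its unshifted value shows that
\[
\Big|\Delta_{t_1}\cdots\Delta_{t_k}\Big(f^*\prod_jP_j\Big)\Big|
\lesssim\prod_j|\Delta P_j(t_j)|+\omega^{-1}\prod_j\|A_j\|_\infty I(|t_j|\le C).
\]
The integral is thus bounded by a sum of two convolutions in $t$. Each has the factor $|H^*(-\omega\,\cdot)|$, whose $L^1$ norm is $O(1/\omega)$. Apply Young's inequality, with one other factor in $L^2$ if $k=1$, and with two in $L^2$ and the rest in $L^1$ if $k\ge2$. The claim follows from \eqref{diff} and $\omega^{-1}\le\omega^{-k(s-1)}$.
\end{proof}

By Minkowski's inequality, the lemma extends to operators of given sizes. For $\omega=1$, the derivatives of $H_1$ are bounded, so the integral is $O(\prod_j[A_j])$. This is all that is needed below for that frequency.

\subsection{Properties of the correction}

\begin{lemma}\label{l:cor}
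Let $\omega\le\Omega$.

(a) The operator $\E\wh T_j-T_j$ has size $O\{(\omega/\Omega)^2\}$.

(b) The operator $\wh T_j$ is a sum of boundedly many terms with phase $\wt\alpha_j$. Their random amplitudes satisfy
\[
\Var\int Ag\lesssim\frac{\omega^2}{N}\|g\|_2^2,\qquad
\sup_x\E A(x)^2\lesssim1+\frac{\omega\Omega^2}{N}I(j\le d).
\]
\end{lemma}

\begin{proof}
Suppress $j$ and write $\Psi=\psi\circ\lambda$. Any convex combination $\vartheta$ of $\theta$, $\theta^h$ and $\wt\theta$ is bounded in $C^s$ and uniformly close to $\theta$. By \eqref{holder} it is also close in $C^1$, so $\lambda\circ\vartheta$ is a permitted phase.

By the chain rule, $D^m\Psi(\vartheta)[v_1,\ldots,v_m]$ is a sum of terms with that phase. Each amplitude is a function bounded in $C^s$, multiplied by one coordinate of each of $\omega v_1,\ldots,\omega v_m$.

Since $\Omega\le N^{a_1}$, we have
\begin{equation}\label{band}
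h^s\le N^{-a_1},\qquad \omega h^s\le(\omega/\Omega)^{2s+1},\qquad \omega b^s\le1.
\end{equation}
In particular, $e=\theta^h-\wt\theta$ satisfies $\|e\|_\infty\lesssim\delta_N$.

(a) Independence of the folds in \eqref{That} gives
\[
\E\wh T\psi=\sum_{m=0}^M\frac{D^m\Psi(\wt\theta)[e^{\otimes m}]}{m!}
+\sum_{m=0}^{M-1}\frac{D^{m+1}\Psi(\wt\theta)[e^{\otimes m},\theta^b-\theta^h]}{m!}.
\]
These are Taylor polynomials for $\Psi(\theta^h)$ and $D\Psi(\theta^h)[\theta^b-\theta^h]$. Their integral remainders have size $O\{\omega^{s-1}(\omega\delta_N)^M\}$. This is $O(\Omega^{-2})$ by the choice of $M$. Next,
\begin{multline*}
\Psi(\theta)-\Psi(\theta^h)-D\Psi(\theta^h)[\theta^b-\theta^h]\\
=\int_0^1(1-z)D^2\Psi\{\theta^h+z(\theta-\theta^h)\}[(\theta-\theta^h)^{\otimes2}]\,dz
+D\Psi(\theta^h)[\theta-\theta^b].
\end{multline*}
By \eqref{holder} and \eqref{approx}, the amplitudes in the integral have supremum norm $O(\omega^2h^{2s})$ and $C^s$ norm $O(\omega^2h^s)$. Their size is therefore $O(\omega h^s)$.

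The last summand has size $O(\omega h^s)$ if $j>d$. If $j\le d$, its size is $O(\omega^{s-1}\cdot\omega b^s)=O\{(\omega/\Omega)^{2s}\}$. Now apply \eqref{band}.

(b) Each random amplitude is a bounded fixed function times a product $Z_1\cdots Z_m$ of independent random functions. Here $Z_i$ is a coordinate of $\omega e_i$ for $i<m$, and $Z_m$ is a coordinate of $\omega e_m^+$.

By \eqref{kvar} and \eqref{band}, all the means $\E Z_i(x)$ are bounded. Moreover, $\E Z_i(x)^2\lesssim1$ for $i<m$, and $\E Z_m(x)^2\lesssim1+\omega^2/(Nb)$. This proves the second inequality. For the first, write
\[
\prod_iZ_i-\prod_i\E Z_i=\sum_iZ_1\cdots Z_{i-1}(Z_i-\E Z_i)\,\E Z_{i+1}\cdots\E Z_m.
\]
In summand $i$, condition on $Z_1,\ldots,Z_{i-1}$ and apply the second inequality of \eqref{kvar}, which does not depend on the bandwidth. Only the bounded second moments of $Z_1,\ldots,Z_{m-1}$ enter the resulting bound.
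\end{proof}

\subsection{Bias and variance}

\emph{Bias.} The sum $\sum_{\omega\le\Omega}H_\omega(\omega t)$ equals $\Theta(\Omega t)$. For $t\ne0$, it converges boundedly to $I(t>0)$ as $\Omega\to\infty$. Hence
\[
\mu_yS_y(c)=\sum_{\omega}\int\{(T_1\otimes\cdots\otimes T_p)\Phi_\omega\}f_y.
\]
By Lemma~\ref{l:osc} with $k=d$, the frequencies above $\Omega$ contribute $O(\Omega^{-\gamma})$.

For $\omega\le\Omega$, the $\wh T_j$ are independent. Replace $T_j$ by $\E\wh T_j$ one coordinate at a time. Lemmas~\ref{l:osc} and~\ref{l:cor}(a) bound the change by $O\{\omega^{-\gamma}(\omega/\Omega)^2\}$. Since $\gamma\le3/2$, the total bias is $O(\Omega^{-\gamma})$.

\emph{Variance from the correction folds.} Write $\wh T_j=\E\wh T_j+(\wh T_j-\E\wh T_j)$ and expand the tensor product. Then $\int(\wh\Gamma_\omega-\E\wh\Gamma_\omega)f_y$ is a sum of boundedly many expressions
\[
\int g(x_{\mathcal J})\prod_{j\in\mathcal J}(A_j-\E A_j)(x_j)\,dx_{\mathcal J},\qquad \mathcal J\ne\emptyset.
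\]
Applying Lemma~\ref{l:cor}(b) to each independent factor in turn bounds the second moment by $O\{(\omega^2/N)^{|\mathcal J|}\|g\|_2^2\}$.

The function $g$ is covered by Lemma~\ref{l:osc}, with $\mathcal I=\mathcal J^c$, operators of bounded size, and $t=c-\sum_{j\in\mathcal J}\wt\alpha_j(x_j)$. If $k\le1$, then $\mathcal J$ contains one of the first $d$ coordinates, and a change of variable in that coordinate gives $\|g\|_2\lesssim\|\mathcal E\|_2$. If $k\ge2$, use $\|g\|_2\lesssim\|\mathcal E\|_\infty$.

Thus $\|g\|_2\lesssim\omega^{-s}$ whenever $k\ge1$. When $k=0$, we have $\|g\|_2\lesssim\omega^{-1/2}$ and $|\mathcal J|\ge d$. As $\omega^2\le N$, the standard deviations sum to at most a constant times
\[
\sum_{\omega\le\Omega}\big(N^{-1/2}\omega^{1-s}+N^{-d/2}\omega^{d-1/2}\big)
\lesssim N^{-1/2}+N^{-d/2}\Omega^{d-1/2}\le N^{-1/2}+\Omega^{-\gamma}.
\]
The last step uses $a\le a_2$.

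\emph{Variance from the evaluation fold.} Lemma~\ref{l:cor}(b) and a change of variable in $x_1$ give
\[
\E\|\wh\Gamma_\omega\|_2^2\lesssim\omega^{-1}(1+\omega\Omega^2/N)^d.
\]
The square roots sum to $O\{1+\Omega^{(3d-1)/2}N^{-d/2}\}$, which is $O(1)$ by \eqref{range}. Since $V$ and the density of $X$ are bounded, this fold contributes $O(N^{-1/2})$. This completes the proof. \qed

\section{Proof of Theorem~\ref{t:low}}

\subsection{A submodel and its perturbations}

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) in the following form. Suppose that the means of the target under two priors differ by $D$, and that each prior standard deviation is at most $D/10$. Suppose also that the two mixture laws of the data are within total variation $1/4$. Then $R_N\ge D/20$.

To see this, choose the prior mean nearest to the estimate. This test errs with probability at least $3/8$ under one of the priors. Under that prior, the target is more than $D/4$ from its mean with probability at most $0.16$. So the estimation error is at least $D/4$ with probability above $1/5$.

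Exchanging the labels and replacing $c$ by $-c$ reduces $y=0$ to $y=1$. Take $V=Y$. Let $\tau_1,\ldots,\tau_d$ be bounded in $C^s$, with derivatives at least $1/4$. Put $\kappa_j=\int e^{-\tau_j}$ and
\[
f_1(x)=\mu,\qquad f_0(x)=(1-\mu)\prod_{j\le d}\kappa_j^{-1}e^{-\tau_j(x_j)}.
\]
The surrogates are conditionally independent, and
\[
\bar\alpha(x)=p\logit\mu+\sum_{j\le d}\log\kappa_j+\sum_{j\le d}\tau_j(x_j).
\]
Let $t_0=1/2$ if $d=1$, and $t_0=1$ otherwise. Choose $\mu$ so that $p\logit\mu+\sum_j\log\kappa_j=c-t_0$. Assumption~\ref{a:1} then holds for all sufficiently large $B$, and
\[
1-S_1(c)=Q:=\operatorname{Leb}\Big\{x\in[0,1]^d:\sum_{j\le d}\tau_j(x_j)\le t_0\Big\}.
\]
The slope bound makes $Q$ Lipschitz in the $\tau_j$ for the supremum norm.

To perturb a function $\tau$, take disjoint cells $[x_k,x_k+h]$ with $h\to0$. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$, and let
\[
u=\sum_k\xi_k\chi_k,\qquad \chi_k(x)=\chi\{(x-x_k)/h\},\qquad |\xi_k|\le h^s.
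\]
Define $\tau^u$ by $e^{-\tau^u}=e^{-\tau}+\sum_ke^{-\tau(x_k)}\xi_k\chi_k$. This leaves $\kappa_j$, $\mu$ and the probability of every cell unchanged. Since $\tau^u=\tau-\log\{1+e^{\tau-\tau(x_k)}u\}$ on cell $k$,
\begin{equation}\label{pert}
\|\tau^u\|_{C^s}\lesssim1,\qquad \|(\tau^u-\tau)'\|_\infty\lesssim h^{s-1},\qquad
\|\tau^u-(\tau-u)\|_\infty\lesssim h^{s+1}.
\end{equation}
All base functions below have derivatives tending uniformly to one, so the perturbed laws stay in the model. By \eqref{pert}, we may compute $Q$ with $\tau-u$ in place of $\tau^u$ at a cost of $O(h^{s+1})$.

\subsection{The terms $N^{-1/2}$ and $N^{-\gamma a_2}$}

In this subsection the base functions are $\tau_j(x)=x$, and $c_0$ is a small constant.

\emph{The parametric term.} Change $\logit\mu$ by $c_0N^{-1/2}$. The law of the sample changes by $O(c_0)$ in total variation. The target changes by order $N^{-1/2}$, because a sum of $d$ uniform variables has positive density at $t_0$. Hence $R_N\gtrsim N^{-1/2}$.

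\emph{The case $d=1$.} Use one cell centered at $1/2$, with $h=N^{-1/(2s+1)}$, $\xi_1=c_0h^s$, and $\chi=1$ near $1/2$. The Kullback--Leibler divergence from the unperturbed sample is $O(Nh\xi_1^2)=O(c_0^2)$. The value of $Q$ changes by $\xi_1\{1+o(1)\}$. Hence $R_N\gtrsim h^s=N^{-\gamma a_2}$.

\emph{The case $d=2$.} We may assume $s<5/4$, since otherwise $\gamma a_2\ge1/2$. Partition $[0,1]$ into cells of length $h\asymp N^{-2/(4s+1)}$, and take $\chi\not\equiv0$. Let $\xi=c_0h^s$, and let the $\varepsilon_k$ be independent uniform signs. For $\sigma=\pm1$, put
\[
u(x)=\xi\sum_k\varepsilon_k\chi'\{(x-x_k)/h\},\qquad v=\sigma\xi\sum_k\varepsilon_k\chi_k.
\]
Perturb $\tau_1$ by $u$ and $\tau_2$ by $v(1-\cdot)$. The two priors correspond to the two values of $\sigma$.

Let $x$ be the first coordinate and $1-z$ the second. The region defining $Q$ becomes $z+v(z)\ge x-u(x)$. Both sides are increasing bijections of $[0,1]$. Taylor's formula gives the boundary as
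\[
z(x)=x-u(x)-v(x)+v'(x)\{u(x)+v(x)\}+O(\xi^3/h^2).
\]
Since $\int u=\int v=\int vv'=0$, for every choice of signs we have
\[
Q=\frac12-\sigma\frac{\xi^2}{h}\int(\chi')^2+O(h^{3s-2}+h^{s+1}).
\]
The error is $o(h^{2s-1})$. The two priors therefore concentrate at values that differ by order $h^{2s-1}\asymp N^{-\gamma a_2}$.

Condition on the labels, with $n\le N$ controls. Take likelihood ratios with respect to the unperturbed law. For fixed $\sigma$, the ratios for sign vectors $\varepsilon$ and $\varepsilon'$ have inner product
\[
\Big(1+\sum_k\varepsilon_k\varepsilon_k'\beta_{1k}\Big)^n\Big(1+\sum_k\varepsilon_k\varepsilon_k'\beta_{2k}\Big)^n,
\qquad 0\le\beta_{1k},\beta_{2k}\lesssim h\xi^2.
\]
By $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$, its mean is at most $\exp(CN^2h\xi^4)\le\exp(C'c_0^4)$. For small $c_0$, both mixtures are within total variation $1/8$ of the unperturbed law. Hence $R_N\gtrsim N^{-\gamma a_2}$.

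\emph{The case $d\ge3$.} Direct calculation gives
\begin{equation}\label{alg}
\gamma a_1<\tfrac12\iff2ds(s-1)<1\iff s<s_d,\qquad
a_1<a_2\iff2ds(s-1)<d-s.
\end{equation}
Thus $a_1<a_2$ for $s\le s_d$. Since $\gamma a_2$ increases with $s$, it exceeds $1/2$ for $s\ge s_d$. In both cases, $N^{-\gamma a_2}$ is dominated by one of the other two terms in the theorem.

\subsection{The resonance term}

It remains to prove $R_N\gtrsim(N^{a_1}\log N)^{-\gamma}$. We may assume $d\ge2$ and $\gamma a_1<1/2$, since otherwise a bound already proved is larger. In particular, $s<2$.

\emph{Construction.} Put $L=\lceil\log N\rceil$ and $h=1/\lceil N^{1/(2s+1)}\rceil$. Let $\omega$ be the smallest positive multiple of $2\pi$ with $\pi L/\omega\le h^s$, and put $\eta=\omega^{1-s}$. Then
\[
\omega\asymp N^{a_1}\log N,\qquad N^{-1/2}=o(\omega^{-\gamma}).
\]
Take
\[
\tau_1(x)=x+\frac\eta\omega(1-\cos\omega x).
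\]
For $2\le j\le d$, let $\tau_j$ be the inverse of $t\mapsto t+(\eta/\omega)\sin\omega t$. All are increasing bijections of $[0,1]$. They are bounded in $C^s$ because $\eta\omega^{s-1}=1$.

Only $\tau_1$ is perturbed. Partition $[0,1]$ into cells of length $h$. Choose $\chi$ with $|\chi|\le1$, taking the values $\pm1$ on a set of measure at least $0.9$. Let $\xi_k=\pi\zeta_k/\omega$, where the $\zeta_k$ are independent Binomial$(L,1/2)$ variables. Under the first prior each is conditioned to be even, and under the second to be odd. For any function $g$,
\begin{equation}\label{parity}
\E_{\rm even}g(\zeta)-\E_{\rm odd}g(\zeta)=2^{1-L}\sum_{m=0}^L(-1)^m\binom Lm g(m).
\end{equation}
This vanishes for polynomials of degree less than $L$.

\emph{The mixtures are close.} Condition on the labels and on the cell containing each control's first surrogate. Their law does not depend on the $\xi_k$. With probability tending to one, every cell contains $O(Nh)$ controls.

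Consider a cell with $n$ controls. Its conditional likelihood ratio against the unperturbed law is $\prod_{i\le n}\{1+\xi_kg_k(X_{i1})\}$, where $g_k$ is bounded and has mean zero. Expand in powers of $\xi_k$. The coefficients are orthogonal, and the $m$th has squared $L^2$ norm at most $(Cn)^m/m!$.

By \eqref{parity}, all terms with $m<L$ cancel between the two mixtures. Since $nh^{2s}\lesssim1$, the squared $L^2$ distance between their likelihood ratios is at most
\[
4\sum_{m\ge L}\frac{(Cnh^{2s})^m}{m!}\le\frac{(C')^L}{L!}.
\]
This decays faster than every power of $N$. The cells are conditionally independent, and the other observations have the same law under both priors. Summing over the $1/h$ cells shows that the total variation distance tends to zero.

\emph{The targets are separated.} Among cases, each $\tau_j(X_j)$ with $2\le j\le d$ has density $1+\eta\cos\omega t$ on $[0,1]$. Let $\Lambda$ be the distribution function of their sum. Then
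\begin{equation}\label{Q}
Q=\int_0^1\Lambda\{1-\tau_1^u(x)\}\,dx=\int_0^1\Lambda\{1-\tau_1(x)+u(x)\}\,dx+O(h^{s+1}).
\end{equation}
All arguments of $\Lambda$ lie in $[0,1]$. On that interval, extending the summands' densities to $[0,\infty)$ by the same formula does not change their convolution. So $\Lambda$ agrees there with the inverse Laplace transform of
\[
\frac1z\Big(\frac1z+\frac{\eta z}{z^2+\omega^2}\Big)^{d-1}.
\]
Compute the residues on unit circles around $0$ and $\pm i\omega$. On the first circle, the expression in parentheses is $1/z+O(\omega^{-2})$. On the circle around $i\omega$, it is $\eta/\{2(z-i\omega)\}+O(\omega^{-1})$, and $1/z=1/(i\omega)+O(\omega^{-2})$. The third residue is the conjugate of the second. Uniformly on $[0,1]$, we obtain
\begin{equation}\label{Lambda}
\Lambda(t)=\frac{t^{d-1}}{(d-1)!}+\frac{2(\eta/2)^{d-1}}{(d-2)!\,\omega}\,t^{d-2}\sin\omega t+O(\omega^{-2}).
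\end{equation}

Insert \eqref{Lambda} in \eqref{Q}. The polynomial part has the same mean under both priors. In the oscillating part, replace $t^{d-2}$ by $(1-x)^{d-2}$ at a cost of $O(L/\omega^2)$. On cell $k$, the sine equals $\operatorname{Im}\{e^{-i\omega\tau_1}e^{i\pi\zeta_k\chi_k}\}$. Both $h^{s+1}$ and $L/\omega^2$ are $o(N^{-1/2})$. Hence \eqref{parity} gives
\begin{equation}\label{gap}
\E_{\rm even}Q-\E_{\rm odd}Q
=\frac{4(\eta/2)^{d-1}}{(d-2)!\,\omega}\operatorname{Im}\int_0^1q(x)e^{-i\omega\tau_1(x)}\,dx+o(N^{-1/2}),
\end{equation}
where, on cell $k$,
\[
q(x)=(1-x)^{d-2}\Big\{\frac{1-e^{i\pi\chi_k(x)}}2\Big\}^L.
\]
The last factor has modulus at most one, and equals one on at least $90\%$ of each cell. Therefore $\operatorname{Re}\int q\ge0.8/(d-1)-O(h)$. Also, $q$ is smooth and compactly supported in $(0,1)$, with $\|q''\|_\infty\lesssim(L/h)^2$.

The function $e^{-i\omega\tau_1(x)}=e^{-i\omega x}e^{-i\eta(1-\cos\omega x)}$ has period $2\pi/\omega$ and mean $i\eta/2+O(\eta^2)$. Subtract this mean and integrate by parts twice, using periodic antiderivatives of mean zero. The nonconstant part contributes
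\[
O\{L^2/(\omega h)^2\}=O(h^{2(s-1)})=o(\eta),
\]
because $\eta\asymp(h^s/L)^{s-1}$ and $s<2$. The imaginary part in \eqref{gap} is thus $(\eta/2)\operatorname{Re}\int q+o(\eta)$. It follows that
\[
\E_{\rm even}Q-\E_{\rm odd}Q\gtrsim\eta^d/\omega=\omega^{-\gamma}.
\]

Finally, the first integral in \eqref{Q} is a sum of $1/h$ independent contributions. Each has range $O(h^{s+1})$, since $\Lambda$ is Lipschitz. Under either prior, the standard deviation of $Q$ is therefore $O(h^{s+1/2})=O(N^{-1/2})=o(\omega^{-\gamma})$. The two-prior bound gives $R_N\gtrsim\omega^{-\gamma}$, as required. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c:thr}]
Combine Theorems~\ref{t:up} and~\ref{t:low} with \eqref{alg}. For $d=2$, $a_1\le a_2$ is equivalent to $4s^2-3s-2\le0$, and $\gamma a_2\ge1/2$ is equivalent to $s\ge5/4$. In every row without an $o(1)$ term we have $r<\gamma a_1$, so the two bounds agree up to constants.
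\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:free}]
We use the classical identification of a binary mixture from three conditionally independent measurements; see Hall and Zhou (2003). Let $D_1,D_2,D_3$ be the differences between the case and control means of $X_1,X_2,G$. The mixed central moments of these variables are
\[
C_{jk}=\mu_0\mu_1D_jD_k\quad(j\ne k),\qquad C_{123}=\mu_0\mu_1(\mu_0-\mu_1)D_1D_2D_3.
\]
For $j=1,2$, $\mu_0\mu_1D_j=\operatorname{Cov}\{X_j,\Pr(Y=1\mid X_j)\}$. The slope and density conditions keep this away from zero, so $|C_{12}|\gtrsim1$.

The numbers $\nu_0-\E G=-\mu_1D_3$ and $\nu_1-\E G=\mu_0D_3$ are the ordered roots of
\[
z^2-\frac{C_{123}}{C_{12}}z-\frac{C_{13}C_{23}}{C_{12}}=0.
\]
They are at least $1/B$ apart, so they are uniformly locally Lipschitz in the moments. Use sample moments from half of the data, truncate the estimates to $[-B,B]$, and set them to zero if they are undefined. Then $\rho=\max_y|\wh\nu_y-\nu_y|$ satisfies $\E\rho^2\lesssim1/N$. In particular, $\rho$ is below any fixed small constant with probability $1-O(1/N)$.

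Condition on such a half sample. On the other half, use $\wh V=(G-\wh\nu_0)/(\wh\nu_1-\wh\nu_0)$. This is bounded, and $\E(\wh V\mid X,Y)=u_0+(1+u_1)Y$ with $|u_0|+|u_1|\lesssim\rho$. It is therefore a calibrated marker for the pair
\[
f_1^\dagger=u_0(f_0+f_1)+(1+u_1)f_1,\qquad f_0^\dagger=f_0+f_1-f_1^\dagger.
\]
For small $\rho$, this pair satisfies Assumption~\ref{a:1} with a larger constant. Its densities and its score differ uniformly from the original ones by $O(\rho)$. Since $\bar\alpha(X)$ has a bounded density, its target differs from $S_y(c)$ by $O(\rho)$. Apply Theorem~\ref{t:up} and use $\E\rho\lesssim N^{-1/2}$.
\end{proof}

\end{document}
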